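# The value of leadership in a multi channel distribution system: Sharp bounds for independent log-concave demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much a manufacturer can gain by moving first when she competes in inventory with the retailers she supplies. Primary demands are independent with log-concave densities, and two margin conditions from the literature exclude profitable diversion of customers. Under these assumptions her Stackelberg profit is less than twice her profit in any pure Nash equilibrium, for any number of retailers and any substitution network. The bound still holds if she can randomize her base stock level and ration the retailers, and the factor two is best possible. When customers do not switch between retailers, the exact worst case for a deterministic leader is obtained as a function of two parameters. Sharp bounds on the loss from operating a direct channel follow. The ratio is unbounded if independence, log-concavity or either margin condition is dropped.

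## 1. Introduction

A manufacturer who runs her own store beside independent retailers earns money in two ways, and her inventory affects both. A well stocked store captures direct sales. A poorly stocked one sends customers to the retailers, who respond by ordering more from her. She can exploit this response only if the retailers believe that her stock will stay low.

Such a commitment may require a contract or a deliberately small warehouse, so it is useful to know what it is worth. Hoseininia, Didehvar and Seyyed Esfahani (2009) formulate the simultaneous game and the manufacturer-led game for a system with $n$ retailers. They note that the leader earns at least her Nash profit. We ask for a bound in the other direction: how many times her Nash profit can she earn?

The difficulty lies in the interaction among retailers. When one retailer stocks more, a second receives fewer customers and stocks less, and then a third stocks more. Moreover, a retailer orders a quantile of his demand, and a quantile can move a long way when expected demand hardly changes. It is therefore not evident that any bound is independent of the network.

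In this paper we show that the sharp answer is two, provided that primary demands are independent and log-concave and that conditions C2 and C3 of Hoseininia et al. hold. The main tool is an inequality which may be useful elsewhere: the total overflow of independent log-concave demands above arbitrary stock levels is less dispersed than the total demand. The same analysis bears on a question proposed by those authors, namely when the manufacturer benefits from selling directly at all.

Section 2 reviews related work and Section 3 gives the model. The results are stated in Section 4, and Section 5 concludes. Proofs are in the appendices.

## 2. Literature review

Parlar (1988) introduces the game between two newsvendors whose customers substitute after a stock out. Lippman and McCardle (1997) and Netessine and Rudi (2003) treat an arbitrary number of firms. Boyaci (2005) lets one of two competitors be the supplier of the other. Serin (2007) compares the leader's profit with her Nash profit for two newsvendors and gives conditions under which they are equal. This is the closest earlier result on our question. Geng and Mallik (2007) allow a manufacturer with a direct channel to cut the retailer's order. Hoseininia et al. (2009) extend Boyaci's model to $n$ retailers, study existence and uniqueness of equilibria, and compare the manufacturer's stock in the two games when wholesale margins are zero. Chiang (2010) examines both orders of play in a Markov model. To our knowledge, none of these works bounds the ratio of the two profits.

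Worst case ratios are familiar in neighboring settings. Perakis and Roels (2007) use them to measure the inefficiency of price-only contracts. Von Stengel and Zamir (2010) study commitment to mixed strategies. Letchford, Korzhyk and Conitzer (2014) define the value of commitment as a ratio and bound it in several classes of games, and we adopt their way of measuring it.

On the probabilistic side, Lewis and Thompson (1981) prove that adding an independent log-concave variable preserves the dispersive order. Their theorem cannot simply be applied to one overflow after another, because an overflow has an atom at zero and is not log-concave. We get around this by straightening a sublevel set, in the spirit of the compressions of Bollobás and Leader (1991). We also use the total time on test and excess wealth transforms (Barlow and Campo, 1975; Kochar, Li and Shaked, 2002), which here are a newsvendor's expected sales and lost sales.

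## 3. Modeling assumptions and notations

We use the single period form of the model of Hoseininia et al. (2009). Channel $0$ belongs to the manufacturer and channels $1,\dots,n$ to the retailers. The production cost is $c$ and retailer $i$ pays the wholesale price $w_i$. Channel $j$ has price $p_j$, holding cost $h_j>0$ and base stock level $S_j\ge0$. Prices are exogenous, with $c<p_0$ and $c<w_i<p_i$. Put

$$u=p_0-c,\quad K=u+h_0,\quad m_i=w_i-c,\quad q_0=\frac uK,\quad q_i=\frac{p_i-w_i}{p_i-w_i+h_i}.$$

Any positive margins $u,m_i$ and any critical fractiles $q_j\in(0,1)$ can arise in this way.

The primary demand of channel $j$ is $X_j\ge0$. We write $F$ for the distribution function of $X_0$ and $\bar F=1-F$. A fraction $\alpha_{kj}\in[0,1]$ of the excess primary demand of channel $k$ tries channel $j$, with $\alpha_{jj}=0$. Customers substitute only once, so channel $j$ faces

$$D_j=X_j+\sum_k\alpha_{kj}(X_k-S_k)^+. \tag{1}$$

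Our upper bounds need no further restriction on these rates. In all our examples the row and column sums of $(\alpha_{kj})$ are at most one. The expected profits are

$$\Pi_0=uS_0-KE(S_0-D_0)^++\sum_{i=1}^n m_iE\min(S_i,D_i), \tag{2}$$

$$\Pi_i=(p_i-w_i+h_i)\left[q_iS_i-E(S_i-D_i)^+\right]. \tag{3}$$

We call a random variable log-concave if it has a log-concave density. The uniform, exponential, Erlang and truncated normal distributions are examples. Three conditions are used, and the last two keep the names given to them by Hoseininia et al.

*Condition D.* $X_0,\dots,X_n$ are independent and log-concave.

*Condition C2.* $\displaystyle \kappa:=\frac1u\sum_{i=1}^n\alpha_{0i}m_i<1.$

*Condition C3.* $\displaystyle \lambda:=\max_{1\le j\le n}\frac1{m_j}\Big(\alpha_{j0}K+\sum_{i=1}^n\alpha_{ji}m_i\Big)<1.$

Under C2 and C3 the manufacturer prefers each customer to be served in the channel of first choice.

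For $0<q<1$ and an integrable variable $A$, let $Q_q(A)=\inf\{x:P(A\le x)>q\}$ and

$$T_q(A)=E\min(A,Q_q(A)),\qquad W_q(A)=E(A-Q_q(A))^+=EA-T_q(A). \tag{4}$$

Both $Q_q$ and $T_q$ are nondecreasing in $A$. By (3), the largest best response of retailer $i$ is $Q_{q_i}(D_i)$, and it gives expected sales $T_{q_i}(D_i)$. Under Condition D with deterministic stock levels it is the only best response, since $D_i$ has a density and its support is an interval.

Finally, for $0\le v\le1$ define

$$\omega_q(v)=\frac{v}{1-q+qv},\qquad \nu(q)=\int_0^1\omega_q(v)\,dv=\frac{q+(1-q)\ln(1-q)}{q^2}. \tag{5}$$

The function $\omega_q(v)$ is nondecreasing in $v$ and $q$, and $v\le\omega_q(v)\le1$. As $q$ goes from $0$ to $1$, $\nu(q)$ increases from $1/2$ to $1$.

## 4. Analysis

### 4.1. The Nash game and the Nash profit

In the Nash game all stock levels are chosen simultaneously. The first lemma only ensures that there is an equilibrium to compare with.

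**Lemma 1.** If C2 holds and $X_0$ is log-concave and independent of $(X_1,\dots,X_n)$, a pure Nash equilibrium exists.

Fix any pure Nash equilibrium $S^*$, and let $\Pi^N$ be the manufacturer's profit in it. With sums over retailers, put

$$Y=\sum_{j\ge1}\alpha_{j0}(X_j-S_j^*)^+,\qquad U_i'=X_i+\sum_{j\ge1}\alpha_{ji}(X_j-S_j^*)^+,\qquad U_i=X_i+\sum_{j\ge1}\alpha_{ji}X_j.$$

If she alone deviates to $s$, she earns $\pi(s)+R(s)$, where

$$\pi(s)=us-KE(s-X_0-Y)^+,\qquad R(s)=\sum_i m_iE\min\big(S_i^*,\,U_i'+\alpha_{0i}(X_0-s)^+\big).$$

The direct profit $\pi$ is maximized at $b=Q_{q_0}(X_0+Y)>0$. Let $\beta=F(b)\ge q_0$ and

$$a_0=E\min(X_0,b),\qquad a_i=E\min(X_i,S_i^*)\ \ (i\ge1),\qquad J(s)=\int_0^s\Big(1-\frac{F(t)}\beta\Big)dt.$$

**Lemma 2.** Assume Condition D. Then:

a. $S_0^*\le b$ and $\Pi^N\ge\pi(b)+R(b)$. Moreover,

$$R(b)\ge\sum_{i\ge1} m_iT_{q_i}\big(U_i'+\alpha_{0i}(X_0-b)^+\big),\qquad R(b)\ge\sum_{i\ge1} m_ia_i.$$

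b. $\pi'(t)\ge uJ'(t)\ge0$ for $0\le t\le b$.

c. $J(b)\ge\nu(q_0)a_0$, and

$$\int_0^b\big(\kappa\bar F(t)-J'(t)\big)^+dt\le a_0\int_0^1\big(\kappa-\omega_{q_0}(v)\big)^+dv.$$

In particular $\Pi^N\ge\pi(b)\ge u\,\nu(q_0)a_0>0$.

### 4.2. The response of a retailer to additional demand

Write $A\le_dB$ (the dispersive order) if $Q_{q'}(A)-Q_q(A)\le Q_{q'}(B)-Q_q(B)$ for all $0<q<q'<1$. This implies $W_q(A)\le W_q(B)$.

**Lemma 3.** Let $V_0,\dots,V_k$ be independent and log-concave, where $V_0$ may also be a constant. For any real $e_1,\dots,e_k$,

$$U':=V_0+\sum_{j=1}^k(V_j-e_j)^+\ \le_d\ U:=\sum_{j=0}^kV_j. \tag{6}$$

By (4) it follows that $T_q(U)-T_q(U')\le EU-EU'$. Thus, if all of a retailer's competitors stop stocking and he adjusts his order, his expected sales rise by no more than his expected demand. The next lemma covers the case in which one competitor, the manufacturer, keeps a possibly random part of her stock.

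**Lemma 4.** Let $U$ and $U'$ be as in Lemma 3. Let $X$ be log-concave, let $b\ge0$ satisfy $\beta:=P(X\le b)>0$, and let $\sigma$ be a random variable with values in $[0,b]$. Suppose that $V_0,\dots,V_k,X,\sigma$ are independent. Then for all $q\in(0,1)$,

$$W_q\big(U'+(X-b)^+\big)\le W_q\big(U+(X-\sigma)^+\big)+\Big(\frac1\beta-1\Big)E(\sigma-X)^+. \tag{7}$$

### 4.3. The Stackelberg game and the value of leadership

In the Stackelberg game the manufacturer announces $S_0$ and the retailers play a pure equilibrium among themselves. Let $\Pi^L$ be the supremum of her profit over all announcements and all such equilibria.

We also consider a stronger leader. She draws her level from a distribution of her choice, and the retailers learn the distribution but not the draw. She may also deliver less than they order. Formally, let $\sigma\ge0$ be integrable and independent of the demands, and let $S_1,\dots,S_n$ be numbers. Call $(\sigma,S_1,\dots,S_n)$ *admissible* if $0\le S_i\le Q_{q_i}(D_i)$ for all $i\ge1$, where $D_i$ is given by (1) with $S_0=\sigma$. Let $\Pi^C$ be the supremum of her expected profit over admissible outcomes. Clearly $\Pi^N\le\Pi^L\le\Pi^C$.

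**Proposition 1:** Under Condition D, every pure Nash equilibrium satisfies

$$\Pi^C\le\max\Big\{(1-\kappa)^++\frac{\kappa}{\nu(q_0)},\ 1+\lambda\Big\}\,\Pi^N. \tag{8}$$

If C2 and C3 also hold, then

$$\Pi^L\le\Pi^C\le\big(1+\max\{\kappa,\lambda\}\big)\Pi^N<2\,\Pi^N. \tag{9}$$

The constant $2$ cannot be lowered, even for $\Pi^L$ and $n=1$.

The bound requires neither uniqueness of equilibrium nor monotone responses by the retailers. It shows that more retailers, randomization and rationing together do not raise the overall worst case above that of a single retailer.

If customers do not travel between retailers, as when the stores are in different towns and the direct channel is online, the answer is exact for each $\kappa$ and $q_0$. Substitution to and from the direct channel is still allowed.

**Proposition 2:** Assume D, C2, C3 and $\alpha_{ij}=0$ for all $i,j\ge1$. Then

$$\frac{\Pi^L}{\Pi^N}\le\Gamma(\kappa,q_0):=\frac1{\nu(q_0)}\int_0^1\max\{\kappa,\omega_{q_0}(v)\}\,dv\le1+\kappa^2. \tag{10}$$

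For every $\kappa,q_0\in(0,1)$, systems with one retailer approach $\Gamma(\kappa,q_0)$. Also $\Gamma(\kappa,q_0)\to1+\kappa^2$ as $q_0\to0$.

In these systems the worst case is largest when direct stock is expensive to hold. As $\kappa\to1$, the largest possible gain is about 63% for $q_0=0.5$, 21% for $q_0=0.9$ and 13% for $q_0=0.95$.

One simple commitment is to close the direct channel. We model this as $S_0=0$, so that its customers try the retailers at the same rates $\alpha_{0i}$. Let $\Pi^{\rm closed}$ be the supremum of her profit over the resulting retailer equilibria.

**Proposition 3:** Assume D and C2.

a. If C3 holds, then $\Pi^N>\frac12\Pi^{\rm closed}$, and the constant $\frac12$ cannot be raised.

b. If $\alpha_{ij}=0$ for all $i,j\ge1$, then $\Pi^{\rm closed}\le\max\{1,\kappa/\nu(q_0)\}\,\Pi^N$. For every $q_0$ and every $\kappa\in(\nu(q_0),1)$, systems with one retailer approach this bound.

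So, without substitution between retailers, $\kappa\le\nu(q_0)$ is the exact condition on these two parameters which guarantees that a direct channel does not hurt the manufacturer. It always holds when $\kappa\le1/2$.

**Proposition 4:** The ratio $\Pi^L/\Pi^N$ is unbounded over systems that have at most two retailers and a pure Nash equilibrium, if any one of the following assumptions is dropped and the other three are kept: (a) C2; (b) log-concavity of each primary demand; (c) C3; (d) independence of the primary demands.

## 5. Conclusion and future work

With independent log-concave demands and conditions C2 and C3, moving first cannot double the manufacturer's profit, and operating a direct channel cannot halve it. Both constants are sharp. Each of the four assumptions is needed for the value of leadership to be bounded at all.

Several questions remain. When customers switch between retailers, we do not claim that (8) is exact for each fixed $(\kappa,\lambda,q_0)$, and the exact function is open. Our example with dependent demands uses negative dependence, so a bound may survive under a suitable form of positive dependence. Wholesale prices could also be made part of the commitment.

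## Appendices

We use the following standard facts. For (P1) see Bagnoli and Bergstrom (2005), and for the dispersive order see Shaked and Shanthikumar (2007, Section 3.B). A *contraction* is a nondecreasing 1-Lipschitz map of $\mathbb R$.

**(P1)** A log-concave variable is integrable and has a log-concave distribution function and a nondecreasing hazard rate. Sums of independent log-concave variables are log-concave.

**(P2)** $\varphi(B)\le_dB$ for every contraction $\varphi$. If $A\le_dB$, integration of quantile differences gives $W_q(A)\le W_q(B)$ and $E(Q_q(A)-A)^+\le E(Q_q(B)-B)^+$.

**(P3)** (Lewis and Thompson, 1981.) If $A\le_dB$ and $V$ is log-concave and independent of $A$ and of $B$, then $A+V\le_dB+V$.

### Appendix A: Nash equilibrium

**Proof of Lemma 1.** Fix arbitrary retailer levels $S_i$, and define $Y$ and $U_i'$ from them as in Section 4.1. For $\alpha_{0i}>0$ put $Z_i=(S_i-U_i')^+/\alpha_{0i}$. Differentiating (2) at $S_0=s$ gives

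$$g(s)=u-KEF(s-Y)-\sum_{i:\,\alpha_{0i}>0}\alpha_{0i}m_i\big[EF(s+Z_i)-F(s)\big]. \tag{11}$$

The bracket equals $P(D_i\le S_i,\,X_0>s)$. Where $F(s)=0$, C2 gives $g(s)>0$. Elsewhere

$$\frac{g(s)}{F(s)}=\frac{u-\sum_i\alpha_{0i}m_iEF(s+Z_i)}{F(s)}+\kappa u-K\,E\frac{F(s-Y)}{F(s)}.$$

The first numerator is positive and nonincreasing. The last ratio is nondecreasing because $F$ is log-concave. Hence $g/F$ is nonincreasing, and $\Pi_0$ is quasi-concave in $S_0$.

Each $\Pi_i$ is concave in $S_i$, and all profits are continuous. Each player's profit is strictly decreasing in $S_j$ beyond $Q_{q_j}(D_j)\le Q_{q_j}(X_j+\sum_k\alpha_{kj}X_k)$, so the game can be restricted to a compact box. A continuous game on compact intervals with quasi-concave payoffs has a pure equilibrium (Debreu, 1952). ∎

**Proof of Lemma 2.** a. The function $\pi$ is strictly decreasing beyond $b$ and $R$ is nonincreasing, so $S_0^*\le b$. This step does not use Condition D. Deviating to $b$ is not profitable, which gives $\Pi^N\ge\pi(b)+R(b)$. Since $S_0^*\le b$,

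$$S_i^*=Q_{q_i}\big(U_i'+\alpha_{0i}(X_0-S_0^*)^+\big)\ge Q_{q_i}\big(U_i'+\alpha_{0i}(X_0-b)^+\big).$$

This gives the first bound on $R(b)$. The second follows from $U_i'\ge X_i$.

b. For $t\le b$ and $y\ge0$, log-concavity gives $F(t-y)F(b)\le F(b-y)F(t)$. Averaging over $y=Y$ yields $\beta P(X_0+Y\le t)\le q_0F(t)$. Therefore

$$\pi'(t)=u\Big(1-\frac{P(X_0+Y\le t)}{q_0}\Big)\ge u\Big(1-\frac{F(t)}\beta\Big)\ge0.$$

c. Let $\tau$ have density $\bar F/a_0$ on $[0,b]$, and put $\zeta=J'(\tau)=1-F(\tau)/\beta$. The function $v\mapsto T_v(X_0)$ is nonnegative and concave, since its derivative is the reciprocal of the hazard rate at $Q_v(X_0)$. With $T_1(X_0)=EX_0$ we have $T_\beta(X_0)=a_0$. Hence, for $0<v<1$,

$$P(\zeta\ge v)=\frac{T_{\beta(1-v)}(X_0)}{T_\beta(X_0)}\ge1-v.$$

So $\zeta$ is stochastically at least as large as a uniform variable on $[0,1]$. Also

$$\frac{J'(\tau)}{\bar F(\tau)}=\frac{\zeta}{1-\beta+\beta\zeta}\ge\omega_{q_0}(\zeta).$$

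Consequently $J(b)\ge a_0E\omega_{q_0}(\zeta)$ and $\int_0^b(\kappa\bar F-J')^+\le a_0E(\kappa-\omega_{q_0}(\zeta))^+$. Both claims follow because $\omega_{q_0}$ is nondecreasing. ∎

If $X_0$ is exponential and $\beta=q_0$, then $\zeta$ is uniform and both inequalities in part c are equalities.

### Appendix B: The response of a retailer

Call a variable *smooth* if it is the sum of a log-concave or constant variable and an independent nondegenerate normal variable. Its density is then log-concave, positive, bounded and continuous on $\mathbb R$.

It suffices to prove Lemmas 3 and 4 when $V_0,\dots,V_k,X$ are smooth. To see this, add independent centered normal variables to them and let the variances tend to zero. All variables in (6) and (7) converge in $L^1$, and $P(X\le b)$ converges. Their quantiles and the values $W_q$ converge at all continuity points of the limiting quantile functions. Right continuity in $q$ extends the inequalities to the remaining points.

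**Lemma B1.** Let $U,V$ be independent and smooth, let $\varphi$ be a bijective contraction, and let $A=\varphi(U)+(V-e)^+$ with $e\in\mathbb R$. For each $q\in(0,1)$ there is $d\le e$ such that $B=U+(V-d)^+$ and $z=Q_q(B)$ satisfy

$$P\big(A\le Q_q(A)+t\big)\ge P(B\le z+t)\quad(t\ge0),\qquad P(U\le z)P(V\le e)\le q. \tag{12}$$

In particular $W_q(A)\le W_q(B)$, and $Q_{q'}(A)-Q_q(A)\le Q_{q'}(B)-Q_q(B)$ for $q'>q$.

**Proof.** The distribution functions of $A$ and of every $U+(V-d)^+$ are continuous and strictly increasing. Put $x=Q_q(A)$ and $z=\varphi^{-1}(x)$. Then

$$\{A\le x\}=\{U\le z,\ \varphi(U)+V\le x+e\},$$

$$\{U+(V-d)^+\le z\}=\{U\le z,\ U+V\le z+d\}.$$

The first event has probability $q$ and contains $\{U\le z,V\le e\}$. This gives the second inequality in (12).

On $\{U\le z\}$ we have $x-\varphi(U)\le z-U$, so for $d=e$ the second event contains the first. Its probability is continuous in $d$ and tends to zero as $d\to-\infty$. Choose $d\le e$ for which it equals $q$. Then $Q_q(B)=z$.

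Let $\hat U$ be $U$ conditioned on $U\le z$. By (P2) and (P3), $\varphi(\hat U)+V\le_d\hat U+V$. These two variables have continuous and strictly increasing distribution functions, which take the same value at $x+e$ and $z+d$ respectively. Hence, for $t\ge0$,

$$P\big(U\le z,\ \varphi(U)+V\le x+e+t\big)\ge P\big(U\le z,\ U+V\le z+d+t\big).$$

This says that $P(U\le z,\,A\le x+t)\ge P(U\le z,\,B\le z+t)$.

On $\{U>z\}$ we have $A-x\le B-z$ pointwise, because $\varphi(U)-x\le U-z$ and $d\le e$. Adding the two cases proves (12). ∎

**Proof of Lemma 3.** We use induction on $k$, the case $k=0$ being trivial. Let $U_-'$ and $U_-$ be the two sums without the last term. Both have positive densities on $\mathbb R$, and $U_-'\le_dU_-$. So the increasing map $\varphi$ that carries the quantiles of $U_-$ to those of $U_-'$ is a bijective contraction. Thus $U'$ has the law of $\varphi(U_-)+(V_k-e_k)^+$.

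Fix $q<q'$ and take $B=U_-+(V_k-d)^+$ from Lemma B1. Since $U_-$ is log-concave and $(V_k-d)^+\le_dV_k$, (P3) gives $B\le_dU$. Therefore

$$Q_{q'}(U')-Q_q(U')\le Q_{q'}(B)-Q_q(B)\le Q_{q'}(U)-Q_q(U).\qquad∎$$

**Proof of Lemma 4.** Let $A=U'+(X-b)^+$.

*Step 1: replacing $U'$ by $U$.* By Lemma 3, $U'$ has the law of $\varphi(U)$ for a bijective contraction $\varphi$. Apply Lemma B1 with $V=X$ and $e=b$ to obtain $d$ and $z$. For real $s$ define

$$G(s)=P\big(U+(X-s)^+>z\big),\qquad L(s)=E\big(U+(X-s)^+-z\big)^+.$$

Then

$$G(d)=1-q,\qquad W_q(A)\le L(d),\qquad r:=P(U\le z)\le q/\beta. \tag{13}$$

*Step 2: making the threshold random.* Let $f_X,f_U$ be the densities and $\bar F_U$ the survival function of $U$. Then

$$-G'(s)=\int_0^\infty f_X(s+y)f_U(z-y)\,dy,\qquad -L'(s)=\int_0^\infty f_X(s+y)\bar F_U(z-y)\,dy.$$

Both integrals are positive. The ratio $G'(s)/L'(s)$ is the mean of the hazard rate $f_U(z-y)/\bar F_U(z-y)$ under the density on $y>0$ proportional to $f_X(s+y)\bar F_U(z-y)$. This hazard rate is nonincreasing in $y$. As $s$ grows, the density decreases in the likelihood ratio order, because $f_X$ is log-concave. Hence $G'/L'$ is nondecreasing.

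Put $\mu=L'(d)/G'(d)>0$. The derivative $(L-\mu G)'=L'(1-\mu G'/L')$ is nonpositive to the left of $d$ and nonnegative to the right. So $L-\mu G$ has a global minimum at $d$.

Since $G$ is continuous and decreasing, some $\gamma\in[d-b,d]$ satisfies $EG(\sigma+\gamma)=G(d)$. It follows that $EL(\sigma+\gamma)\ge L(d)$. For real $t$ define

$$C_t=U+\max(X-\sigma,t),\qquad x_t=Q_q(C_t).$$

Since $C_\gamma-\gamma=U+(X-\sigma-\gamma)^+$, we obtain

$$x_\gamma=z+\gamma,\qquad W_q(C_\gamma)=EL(\sigma+\gamma)\ge W_q(A). \tag{14}$$

*Step 3: moving $\gamma$ to zero.* Note that $C_0=U+(X-\sigma)^+$. By (P2) and (P3), $C_{t'}\le_dC_t$ whenever $t\le t'$. If $\gamma\ge0$, then $W_q(C_0)\ge W_q(C_\gamma)$, and (14) proves (7).

Suppose $\gamma<0$. Put $\Delta=C_0-C_\gamma$, $\delta=x_0-x_\gamma$ and

$$\ell=E(x_0-C_0)^+-E(x_\gamma-C_\gamma)^+.$$

By (P2), $\ell\le0$. The variable $\Delta$ is independent of $U$, and $0\le\Delta\le(\sigma-X)^+$. The event $\{C_\gamma\le x_\gamma\}$ has probability $q$ and is contained in $\{U\le z\}$. Convexity of the positive part therefore gives

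$$\ell\ge E\big[(\delta-\Delta)\mathbf 1\{C_\gamma\le x_\gamma\}\big]\ge q\delta-rE\Delta.$$

Using this bound on $\delta$, the identity $W_q(C_t)=EC_t-x_t+E(x_t-C_t)^+$ and (13), we get

$$\begin{aligned}W_q(C_0)-W_q(C_\gamma)&=E\Delta-\delta+\ell\\&\ge\Big(1-\frac rq\Big)E\Delta+\Big(1-\frac1q\Big)\ell\\&\ge-\Big(\frac1\beta-1\Big)E(\sigma-X)^+.\end{aligned}$$

Together with (14), this is (7). ∎

### Appendix C: Stackelberg game

**Proof of Proposition 1.** Take an admissible outcome and put $\bar\sigma=\min(\sigma,b)$. Whatever the retailers stock,

$$D_0\le X_0+\sum_{j\ge1}\alpha_{j0}X_j=X_0+Y+\sum_{j\ge1}\alpha_{j0}\min(X_j,S_j^*).$$

Since $\pi(\sigma)\le\pi(\bar\sigma)$, the expected direct profit is at most

$$E\pi(\bar\sigma)+K\sum_{j\ge1}\alpha_{j0}a_j. \tag{15}$$

Likewise $D_i\le U_i+\alpha_{0i}(X_0-\bar\sigma)^+$, so admissibility gives

$$E\min(S_i,D_i)\le T_{q_i}\big(U_i+\alpha_{0i}(X_0-\bar\sigma)^+\big).$$

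The pair $U_i',U_i$ has the form (6), with $V_0=X_i$ and with the variables $\alpha_{ji}X_j$ and thresholds $\alpha_{ji}S_j^*$ for those $j\ge1$ with $\alpha_{ji}>0$. If $\alpha_{0i}>0$, apply Lemma 4 to $\alpha_{0i}X_0$, $\alpha_{0i}b$ and $\alpha_{0i}\bar\sigma$. If $\alpha_{0i}=0$, apply Lemma 3. We have $EU_i-EU_i'=\sum_{j\ge1}\alpha_{ji}a_j$ and, for $0\le s\le b$,

$$E(X_0-s)^+-E(X_0-b)^++\Big(\frac1\beta-1\Big)E(s-X_0)^+=\int_s^b\bar F+\Big(\frac1\beta-1\Big)\int_0^sF=a_0-J(s).$$

Hence, by (4),

$$E\min(S_i,D_i)\le T_{q_i}\big(U_i'+\alpha_{0i}(X_0-b)^+\big)+\sum_{j\ge1}\alpha_{ji}a_j+\alpha_{0i}\big(a_0-EJ(\bar\sigma)\big). \tag{16}$$

Multiply (16) by $m_i$, sum over $i$ and add (15). For $j\ge1$, the total coefficient of $a_j$ is $\alpha_{j0}K+\sum_i\alpha_{ji}m_i\le\lambda m_j$. By Lemma 2a, the manufacturer's expected profit is thus at most

$$E\big[\pi(\bar\sigma)+\kappa u\big(a_0-J(\bar\sigma)\big)\big]+(1+\lambda)R(b). \tag{17}$$

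Write $\nu=\nu(q_0)$. For $0\le s\le b$, Lemma 2b and 2c give

$$u\big(a_0-J(s)\big)\le\Big(\frac1\nu-1\Big)uJ(b)+u\big(J(b)-J(s)\big)\le\frac{\pi(b)}\nu-\pi(s).$$

Since $0\le\pi(s)\le\pi(b)$, expression (17) is at most

$$\Big[(1-\kappa)^++\frac\kappa\nu\Big]\pi(b)+(1+\lambda)R(b).$$

Now (8) follows from $\Pi^N\ge\pi(b)+R(b)$, and (9) follows from $\nu\ge1/2$.

*Sharpness.* Consider the following *test system*. Let $n=1$, $\alpha_{01}=1$, $\alpha_{10}=0$, $u=1$, $q_0=q_1=q$ and $m_1=\kappa\in(0,1/q)$. Let $X_1$ be uniform on $[0,\varepsilon]$. Let $X_0$ be independent of it, with a density that is positive on an interval starting at $0$ and zero elsewhere. Here $\lambda=0$, $b=Q_q(X_0)$, $\beta=q$ and $\pi=J$.

Formula (11) reads $g(s)=1-(1/q-\kappa)F(s)-\kappa EF(s+Z_1)$, which is nonincreasing. So a pure Nash equilibrium exists, as in the proof of Lemma 1.

For $S_0=s\le b$, the retailer's response lies in $[b-s,\,b-s+\varepsilon]$. In a Nash equilibrium $S_0^*\le b$. If $S_0^*<b-\varepsilon$, then $S_1^*>\varepsilon$, and so $\{X_0\le S_0^*\}\subseteq\{D_1\le S_1^*\}$. The bracket in (11) is then $q-F(S_0^*)$, and

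$$g(S_0^*)=\Big(\frac1q-\kappa\Big)\big(q-F(S_0^*)\big)>0,$$

a contradiction. Hence $S_1^*\le2\varepsilon$. On the other hand, a leader who announces $s\le b$ obtains expected retail sales of at least $E\min((X_0-s)^+,b-s)=\int_s^b\bar F$. We conclude that

$$\Pi^N\le J(b)+2\kappa\varepsilon,\qquad \Pi^L\ge J(b)+\max_{0\le s\le b}\int_s^b(\kappa\bar F-J'),\qquad\Pi^{\rm closed}\ge\kappa a_0. \tag{18}$$

Take $X_0$ exponential. The integrand in (18) equals $\bar F\,[\kappa-\omega_q(1-F/q)]$, whose second factor is nondecreasing. The maximum is therefore the integral of its positive part. By the equality case of Lemma 2c,

$$\liminf_{\varepsilon\to0}\frac{\Pi^L}{\Pi^N}\ge\Gamma(\kappa,q),\qquad\liminf_{\varepsilon\to0}\frac{\Pi^{\rm closed}}{\Pi^N}\ge\frac\kappa{\nu(q)}. \tag{19}$$

Here $\Gamma$ is defined by the integral in (10) for all $\kappa>0$. As $q\to0$ we have $\omega_q(v)\to v$, so $\Gamma(\kappa,q)\to1+\kappa^2$ for $\kappa<1$. Letting $\kappa\uparrow1$ completes the proof. ∎

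**Proof of Proposition 2.** The response to an announcement $s$ is $S_i(s)=Q_{q_i}(X_i+\alpha_{0i}(X_0-s)^+)$, which is nonincreasing in $s$. By (P2), (P3) and (4), for $0\le s\le s'$,

$$T_{q_i}\big(X_i+\alpha_{0i}(X_0-s)^+\big)\le T_{q_i}\big(X_i+\alpha_{0i}(X_0-s')^+\big)+\alpha_{0i}\int_s^{s'}\bar F. \tag{20}$$

Suppose first that $s\ge S_0^*$, so that $S_i(s)\le S_i^*$. By C3,

$$\frac{\partial\Pi_0}{\partial S_i}=m_iP(D_i>S_i)-\alpha_{i0}KP(D_0<S_0,\,X_i>S_i)\ge(m_i-\alpha_{i0}K)P(X_i>S_i)\ge0.$$

The leader therefore earns at most $\pi(s)+R(s)\le\Pi^N$.

Suppose next that $s<S_0^*$. Then $S_i(s)\ge S_i^*$, so her direct profit is at most $\pi(s)$. By (20) with $s'=S_0^*$ and by Lemma 2, her gain over $\Pi^N$ is at most

$$\int_s^{S_0^*}(\kappa u\bar F-\pi')\le u\int_0^b(\kappa\bar F-J')^+\le ua_0\int_0^1\big(\kappa-\omega_{q_0}(v)\big)^+dv.$$

Dividing by $\Pi^N\ge u\,\nu(q_0)a_0$ gives the first inequality in (10). Since $\omega_{q_0}(v)\ge v$, the last integral is at most $\kappa^2/2$ and $\nu(q_0)\ge1/2$. This gives the second inequality. Sharpness and the limit were shown in (19) and the lines after it. ∎

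**Proof of Proposition 3.** The inequality in part a follows from (9), because $\Pi^{\rm closed}\le\Pi^L$. For part b, the direct profit at $S_0=0$ is zero. So (20) with $s=0$ and $s'=b$, together with Lemma 2, gives

$$\Pi^{\rm closed}\le R(b)+\kappa ua_0\le R(b)+\frac\kappa{\nu(q_0)}\pi(b)\le\max\Big\{1,\frac\kappa{\nu(q_0)}\Big\}\Pi^N.$$

Both sharpness claims follow from the second limit in (19), with $q\to0$ and $\kappa\uparrow1$ for part a. ∎

**Proof of Proposition 4.** Substitution rates that are not specified are zero.

(a) In the exponential test system take $\kappa>1$ and $q=1/(2\kappa)$. By (19), the limiting ratio is at least $\Gamma(\kappa,q)\ge\kappa$, which is arbitrarily large.

(b) In the test system fix $\kappa,q\in(0,1)$, and take $F(x)=x^\theta$ on $[0,1]$ with $0<\theta<1$. Then $J(b)=b\theta/(1+\theta)$ and $a_0\ge(1-q)b$. By (18), as $\varepsilon\to0$ the limiting ratio is at least $\kappa(1-q)(1+\theta)/\theta$. This tends to infinity as $\theta\to0$.

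(c) Let $n=2$ and $\alpha_{01}=\alpha_{12}=1$. Let $X_0,X_1,X_2$ be independent and uniform on $[0,4]$, $[0,1]$ and $[0,\varepsilon]$. Take

$$(u,m_1,m_2)=(2\varepsilon,\varepsilon,1),\qquad(q_0,q_1,q_2)=\big(\tfrac14,\tfrac12,\tfrac34\big).$$

Then $\kappa=1/2$, and Lemma 1 gives a Nash equilibrium. In any such equilibrium $S_0^*\le1$, so $S_1^*\ge Q_{1/2}((X_0-1)^+)=1$. No customer passes from retailer 1 to retailer 2, and

$$\Pi^N\le uEX_0+m_1E(X_0+X_1)+m_2EX_2=7\varepsilon.$$

If the leader announces $S_0=4$, then $S_1=1/2$ and $S_2\ge Q_{3/4}((X_1-\frac12)^+)=1/4$. Retailer 2 sells at least $\frac14P(X_1\ge\frac34)=\frac1{16}$ in expectation, and the direct profit is $-8\varepsilon$. Hence $\Pi^L\ge\frac1{16}-8\varepsilon$, and the ratio tends to infinity as $\varepsilon\to0$.

(d) Let $n=2$, $\alpha_{01}=\alpha_{21}=1/2$ and $u=m_1=m_2=1$, so that $\kappa=\lambda=1/2$. Fix $b>2$, put $M=4b$, and take

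$$q_0=1-e^{-b},\qquad q_1=q_0/M,\qquad q_2=1/M.$$

Let $I_0=[0,1]$, $I_1=[1,(M+1)/2]$ and $I_2=[(M+1)/2,M]$. On an event $\mathcal E$ of probability $1/M$, let $(X_1,X_2)$ be uniform on $I_0\times I_0$. Otherwise let it be uniform on $(I_1\times I_2)\cup(I_2\times I_1)$. Both marginals are uniform on $[0,M]$. Let $X_0$ be exponential with mean one and independent of the pair. Then $Q_{q_0}(X_0)=b$, and Lemma 1 gives a Nash equilibrium.

Retailer 2 always chooses $S_2=1$. Outside $\mathcal E$ we have $D_1\ge(M+3)/4>b/2+1$. On $\mathcal E$ we have $D_1=X_1+(X_0-S_0)^+/2$ with $X_1\le1$. So for $S_0=s\le b$, the response of retailer 1 is the $q_0$-quantile of $D_1$ given $\mathcal E$. It lies in $[(b-s)/2,\,(b-s)/2+1]$.

In a Nash equilibrium $S_0^*\le b$. If $S_0^*<b-2$, then $S_1^*>1$, and (11) gives

$$g(S_0^*)=\Big(\frac1{q_0}-\frac1{2M}\Big)\big(q_0-F(S_0^*)\big)>0,$$

a contradiction. Hence $S_1^*\le2$ and $\Pi^N\le EX_0+S_1^*+S_2^*\le4$.

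If the leader announces $S_0=0$, retailer 1 stocks at least $b/2$ and sells all of it outside $\mathcal E$. Thus $\Pi^L\ge(1-1/M)b/2$, which tends to infinity with $b$. ∎
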